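# MODEL-FREE SAMPLE COMPLEXITY OF GLOBAL ROBUSTNESS IN BAYESIAN DECISION THEORY

Claude

*Autonomous unpublished manuscript*

We ask how many observations make a Bayes action robust when no regularity is assumed of the model or the prior. The observations are i.i.d. given the parameter, the loss is the expectation of a consequence in $[0,1]$, and the prior ranges over a density ratio class with bound $\kappa\ge2$. Probabilities are computed under the prior predictive distribution. For small $\varepsilon$, we show that the worst-case expected number of sample sizes at which the maximum posterior regret exceeds $\varepsilon$ is of exact order
$$\min\{\kappa\varepsilon^{-3},\ \kappa^{2/3}V^{1/3}\varepsilon^{-2},\ (V+\log\kappa)\varepsilon^{-2}\},$$
where $e^V$ bounds the number of decisions and may be infinite. For fixed $\kappa$, the regret is therefore $O(n^{-1/3})$ for most sample sizes, however slowly the parameter is learned. At a prescribed sample size only the last term is valid in general, but models with a common noise component obey the rate $n^{-1/6}$, which is also sharp. We treat the range of the posterior expected loss as well, and the Bayes actions set for squared-error loss.

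**1. Introduction.** A Bayes action is computed from a prior and a loss that can be specified only approximately. Global robustness lets them vary over classes and records how far the conclusions move. Abraham (2001) showed that further observations can reduce this movement, and Abraham and Cadre (2004) asked how many are needed. They studied the Bayes actions set, the maximum posterior regret and the range of the posterior expected loss, and obtained the rates $\sqrt n$ and $n$ for regular finite-dimensional models and smooth losses. Their proofs rest on the concentration of the posterior at a point. Robustness is then a by-product of learning, and nothing is said about a model that is too large to have been learned.

We show that robustness comes well before learning, and we determine by how much. Let $d_n$ be the Bayes action after $n$ i.i.d. observations, for a loss that is the expectation of a consequence in $[0,1]$. Let $R_n$ be the largest posterior regret of $d_n$ when the prior is reweighted by a function with values in $[1,\kappa]$, $\kappa\geq 2$. Suppose that there are at most $e^V$ decisions, $1\le V\le\infty$, and put

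$$(1.1)\qquad n_*=n_*(\varepsilon,\kappa,V)=\min\left\{\frac{\kappa}{\varepsilon^3},\ \frac{\kappa^{2/3}V^{1/3}}{\varepsilon^2},\ \frac{V+\log\kappa}{\varepsilon^2}\right\}.$$

Our main result, for small $\varepsilon$ and under the prior predictive distribution, has two halves. In every problem, the expected number of $n$ with $R_n>\varepsilon$ is at most $Cn_*$. In some problems, each $n\le cn_*$ has $R_n>\varepsilon$ with probability at least $9/10$. The last term in (1.1) is the usual cost of learning which decision is best. The second reduces $V$ to its cube root, and the first does not involve the size of the problem at all. The upper bound allows the loss to vary together with the prior.

The density ratio class is due to DeRobertis and Hartigan (1981), who studied its parametric asymptotics. For one fixed alternative prior, agreement follows from Blackwell and Dubins (1962), and model-free bounds follow from the entropy argument of Solomonoff (1978). Related bounds for pairs of priors are given by Simchowitz et al. (2021) and Catalano and Lavenant (2023). In global robustness, however, the least favorable prior depends on the data. Schervish and Seidenfeld (1990) studied consensus over classes of priors qualitatively, and Owhadi, Scovel and Sullivan (2015) showed that robustness can fail completely for large classes. Bounds on the excess Bayes risk [Xu and Raginsky (2022)] control $R_n$, but they grow with the complexity of the problem. We know of no earlier model-free rate for $R_n$.

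The upper bound charges each failure of robustness to a decrease in the Bayes risk. Arguments of this kind underlie the pinning lemma [Montanari (2008), Raghavendra and Tan (2012)]. They also give the exponent $1/3$ in the frequentist leaderboard bound of Blum and Hardt (2015), whose lower bound has exponent $1/2$. Here a sequential test yields the exact dependence on $\kappa$, and the exponent $1/3$ is attained. The lower bound combines secret sharing [Shamir (1979)] with sparse normal mixtures at the detection boundary [Ingster (1997)]. Codes were used earlier by Elder (2016) to build posteriors that are very uncertain in one direction.

Section 2 gives two examples and Section 3 fixes the notation. The main theorem is in Section 4. Section 5 concerns prescribed sample sizes, Section 6 the other two measures of robustness, and Section 7 the scope of the results. The sequential test and the least favorable problems are constructed in Section 8.

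**2. Examples.** The first example illustrates the upper bound. The second can be computed exactly and is needed for the lower bound.

2.1. *Classification.* An observation is a covariate with a binary label, and the consequence is the indicator of a misclassification. The decisions form a finite family of classifiers, as large as we please, and the prior is arbitrary. No number of observations guarantees, for all such problems, that the Bayes classifier is nearly the best in the family. Suppose nevertheless that we sample until $R_n\le\varepsilon$. By Corollary 4.1 this takes at most $C\kappa/\varepsilon^3$ observations on average. At that point, no Bayesian with a prior in the class can lower the posterior probability of error by more than $\varepsilon$ by changing classifier.

2.2. *Two decisions.* Let $\mu=30\varepsilon\le1$. Take $\sigma=\pm1$ with equal prior probabilities, observations $N(\mu\sigma,1)$, decisions $d=\pm1$ and consequence $(1-d\operatorname{sign}x)/2$. Throughout the article we write $\tilde x=2\Phi(x)-1$, with $\Phi$ the standard normal distribution function, so that $x/2\le\tilde x\le x$ on $[0,1]$. The loss is $(1-\tilde\mu\sigma d)/2$ and the posterior log odds are $\Lambda_n=2\mu(X_1+\cdots+X_n)$.

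Give weight $\kappa$ to $\sigma=-d_n$. If $|\Lambda_n|\le\frac12\log\kappa$, the regret of $d_n$ becomes
$$\tilde\mu\tanh\big((\log\kappa-|\Lambda_n|)/2\big)\ge0.17\tilde\mu>2\varepsilon,$$
and the posterior expected loss of $d_n$ rises by at least half as much. By Kolmogorov's inequality, with probability at least $9/10$ this happens simultaneously for all $n\le(\log\kappa)/(1000\mu^2)$.

**3. Preliminaries and notation.**

3.1. *The model.* The parameter space $\Theta$ and the sample space are standard Borel. The parameter $\sigma$ has prior $\pi$ and, given $\sigma$, the observations $X_1,X_2,\ldots$ are i.i.d. with law $P_\sigma$. We write $\mathbb P$ and $\mathbb E$ for the joint law, $\mathcal F_n$ for the $\sigma$-field of the first $n$ observations and $\pi_n$ for the posterior.

A decision $d\in\mathcal D$ has a consequence $\ell(x,d)\in[0,1]$, and the loss is
$$l_0(\sigma,d)=\int\ell(x,d)P_\sigma(dx).$$
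The dam problem of Abraham and Cadre (2004) has this form once the costs are capped and rescaled. We assume that $\ell$ is jointly measurable, that every $\ell(\cdot,d)$ is a pointwise limit of a sequence of functions $\ell(\cdot,d')$ with $d'$ in a fixed countable set $\mathcal D_0$, and that a measurable Bayes action $d_n$ exists. All this holds when $\mathcal D$ is finite. We call $(P_\sigma,\pi,\mathcal D,\ell)$ a *problem*, and say that it has *size* $V$ if $\log|\mathcal D|\le V$. Size $\infty$ is no restriction.

The Bayes risk $B_n=\mathbb E\,l_0(\sigma,d_n)$ is nonincreasing. We put $g_m=B_m-\lim_nB_n$.

3.2. *The classes of priors and losses.* Fix $\kappa\ge2$. A *weight* is a measurable function $w:\Theta\to[1,\kappa]$. The prior proportional to $w\pi$ has posterior $\pi_n^w$ proportional to $w\pi_n$, and $\pi_n^w\le\kappa\pi_n$. For a decision $d$ write $D_d(\sigma)=l_0(\sigma,d_n)-l_0(\sigma,d)$. The maximum regret and the range of the posterior expected loss are
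$$R_n=\sup_{w,d}\int D_d\,d\pi_n^w,\qquad \operatorname{ran}^n=\sup_{w,w'}\int l_0(\sigma,d_n)\,(\pi_n^w-\pi_n^{w'})(d\sigma).$$

Let $\mathcal L$ be the class of losses $\phi(\sigma,l_0(\sigma,d))$, where $\phi:\Theta\times[0,1]\to[0,1]$ is measurable, and is nondecreasing and $1$-Lipschitz in its second argument. These losses keep the preferences of $l_0$ in each state, up to ties, but may change the stakes and the attitude to risk. When the prior and the loss vary together, the maximum regret of $d_n$ is
$$\bar R_n=\sup_{w,d}\int(D_d)_+\,d\pi_n^w\ \ge\ R_n .$$
Indeed, the difference of the losses is at most $(D_d)_+$, with equality for $\phi(\sigma,x)=x\mathbf 1\{D_d(\sigma)>0\}$.

The suprema in $d$ may be restricted to $\mathcal D_0$. Moreover, $\sup_w\int f\,d\pi_n^w>a$ if and only if $\int[f-a+(\kappa-1)(f-a)_+]\,d\pi_n>0$. Hence all three quantities are measurable.

The letters $c$, $C$ and $\varepsilon_0$ denote positive absolute constants, and $c$, $C$ may change from line to line. Throughout, $0<\varepsilon\le\varepsilon_0$ and $1\le V\le\infty$. Our lower bounds hold on events on which they apply to every Bayes action, so ties play no role.

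**4. Posterior regret.**

THEOREM 4.1. (i) *In every problem and for every $m\ge1$,*
$$(4.1)\qquad\sum_{n\ge m}\mathbb P(\bar R_n>\varepsilon)\le\frac{C\kappa g_m}{\varepsilon^3}.$$
*In every problem of size $V$, $\sum_{n\ge1}\mathbb P(\bar R_n>\varepsilon)\le Cn_*$.*

(ii) *There is a problem of size $V$, with $\mathcal D$ finite, in which $\mathbb P(R_n>\varepsilon)\ge9/10$ for every $1\le n\le cn_*$.*

Thus a sample size drawn uniformly from $\{1,\ldots,N\}$ gives $\bar R_n\le\varepsilon$ with probability at least $1-Cn_*/N$. In the problem of (ii), no fixed or independently drawn sample size below $cn_*$ does so with probability above $1/10$. The same order, up to a logarithmic factor, governs sequential sampling.

COROLLARY 4.1. *Let $N_\varepsilon=\min\{n\ge1:R_n\le\varepsilon\}$. In every problem of size $V$, $\mathbb EN_\varepsilon\le Cn_*$. Conversely, let $G=\lceil\log_{10}(10\kappa/\varepsilon^3)\rceil$ and assume $G\varepsilon\le\varepsilon_0$. Then some problem of size $V$ has $\mathbb P(N_\varepsilon>cn_*/G^3)\ge9/10$.*

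PROOF OF THEOREM 4.1. (i) We have $(D_d)_+\le\varepsilon/2+D_d\mathbf 1\{D_d\ge\varepsilon/2\}$. Hence, on $\{\bar R_n>\varepsilon\}$, some $d\in\mathcal D_0$ satisfies
$$(4.2)\qquad\int D_d\mathbf 1\{D_d\ge\varepsilon/2\}\,d\pi_n\ge\frac{\varepsilon}{2\kappa}.$$
Take the first such $d$. The statistic $\ell(\cdot,d_n)-\ell(\cdot,d)$ has mean $D_d(\sigma)$ and variance at most $1$ under $P_\sigma$. Proposition 8.1 with $t=\varepsilon/2$, $\eta=\varepsilon/(2\kappa)$ and $v=1$ gives (4.1). Since $g_1\le1$, this accounts for the first term of $n_*$.

Now let $V<\infty$, and put $\Delta_n=\max_d|l_0(\sigma,d)-n^{-1}\sum_{i\le n}\ell(X_i,d)|$. Hoeffding's inequality gives $\mathbb P(\Delta_n>x)\le2e^{V-2nx^2}$. Comparing $d_m$ with the minimizer of the empirical loss, we get $g_m\le2\mathbb E\Delta_m\le C\sqrt{V/m}$. The whole sum is therefore at most $m+C\kappa\varepsilon^{-3}\sqrt{V/m}$. The choice $m=\lceil\kappa^{2/3}V^{1/3}\varepsilon^{-2}\rceil$ gives the second term.

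For the third term, note that $D_d$ is within $2\Delta_n$ of its empirical version and that $\int D_d\,d\pi_n\le0$. Hence $(D_d)_+\le2\Delta_n+2\int\Delta_n\,d\pi_n$. Also $\operatorname{ran}^n\le2\sup_w\int\Delta_n\,d\pi_n^w$. Thus
$$\max(\bar R_n,\operatorname{ran}^n)\le4\sup_w\int\Delta_n\,d\pi^w_n\le\frac\varepsilon2+4\kappa\int(\Delta_n-\varepsilon/8)_+\,d\pi_n .$$
Markov's inequality and integration of the tail of $\Delta_n$ give
$$(4.3)\qquad\mathbb P\big(\max(\bar R_n,\operatorname{ran}^n)>\varepsilon\big)\le\kappa e^{V-n\varepsilon^2/32},$$
the bound being trivial when $n\varepsilon^2<32$. Summing the minimum of this bound and $1$ completes the proof of (i).

(ii) Let $c_1$ and $C_1$ be as in Proposition 8.2, and put $C_2=2C_1^4$. We take $\varepsilon_0\le1/(2C_1)$. With $m=1$, that proposition gives a problem of size $2C_1\kappa r^3/\varepsilon^3$ in which the conclusion holds for $1\le n\le c_1\kappa r/\varepsilon^3$.

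If $V\ge C_2\kappa$, take $r=\min\{1,\varepsilon(V/(2C_1\kappa))^{1/3}\}$. Then $r\ge C_1\varepsilon$, the problem has size $V$, and $c_1\kappa r/\varepsilon^3\ge cn_*$.

If $V\le\max(2C_2,\log\kappa)$, then $n_*\le C\varepsilon^{-2}\log\kappa$, and Section 2.2 applies.

In the remaining case, $n_*\le2V/\varepsilon^2$ and $\kappa'=V/C_2$ lies in $(2,\kappa)$. The first case, applied to $\kappa'$, covers all $n\le cV/\varepsilon^2$. Since $R_n$ is nondecreasing in $\kappa$, this suffices. □

PROOF OF COROLLARY 4.1. The upper bound follows from $\mathbb EN_\varepsilon\le1+\sum_{n\ge1}\mathbb P(R_n>\varepsilon)$.

If $V<G$, then $n_*\le3G\varepsilon^{-2}\log\kappa$, and Section 2.2 gives the lower bound. If $V\ge G$, take $G$ independent copies of the problem of Theorem 4.1(ii) for $(G\varepsilon,\kappa,V/G)$. Observe them in parallel, make one decision in each, and average the consequences. The resulting problem has size $V$, and its regret is at least $1/G$ times that of any copy. Since $n_*(G\varepsilon,\kappa,V/G)\ge n_*/G^3$, we have $\mathbb P(R_n\le\varepsilon)\le10^{-G}$ for $n\le cn_*/G^3$. There are at most $\kappa/\varepsilon^3$ such $n$, and a union bound finishes the proof. □

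**5. Prescribed sample sizes.** The exceptional sample sizes in Theorem 4.1 are few, but they can lie anywhere up to the learning time. Noise in the observations spreads them out.

THEOREM 5.1. (i) *For each $1\le n\le c(V+\log\kappa)/\varepsilon^2$, some problem of size $V$, depending on $n$, has $\mathbb P(R_n>\varepsilon)\ge9/10$.*

(ii) *Suppose that $P_\sigma\ge\rho\nu$ for all $\sigma$, where $0<\rho<1$ and $\nu$ is a probability measure. Then, for every $n\ge1$,*
$$\mathbb P(\bar R_n>\varepsilon)\le\frac{C\kappa\log\kappa}{\varepsilon^3\sqrt{\rho n}} .$$

(iii) *If $25\le n\le c\kappa^2/\varepsilon^6$, some problem satisfying the assumption of* (ii) *with $\rho=1/2$ has $\mathbb P(R_n>\varepsilon)\ge4/5$.*

Part (i) shows that (4.3) is of the right order. Parts (ii) and (iii) identify the rate $n^{-1/6}$ for fixed $\kappa$. The assumption of (ii) holds in Section 2.1 when the covariate distribution is known and the label probabilities lie in $[\rho/2,1-\rho/2]$. A similar contrast between prescribed and averaged noise levels was found by Gao and Jiao (2026) for posterior covariances in the normal model. The padding argument below is akin to sample amplification [Axelrod, Garg, Sharan and Valiant (2020)].

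PROOF. (i) If $V\le\max(4C_1^4,\log\kappa)$, use Section 2.2. Otherwise apply Proposition 8.2 with $m=n$, $r=C_1\varepsilon$ and $2$ in place of $\kappa$. The size is $C_1^3n\varepsilon^2+2C_1^4$, which is at most $V$ when $n\le V/(2C_1^3\varepsilon^2)$.

(ii) Write $P_\sigma=\rho\nu+(1-\rho)P_\sigma'$. In a sample of size $n+1$, the number $K$ of draws from $\nu$ is binomial $(n+1,\rho)$. Now insert one draw from $\nu$ at a random position in a sample of size $n$. This changes only the law of $K$, which is multiplied by the density $K/\mathbb EK$. The total variation distance between the two samples is thus at most $\frac12\mathbb E|K/\mathbb EK-1|\le(\rho n)^{-1/2}$, for every $\sigma$.

Applying the rule $d_{n+1}$ to the padded sample gives $B_n-B_{n+1}\le(\rho n)^{-1/2}$. The result follows from (4.2) and the second inequality of Proposition 8.1, in which $hJ\le C\varepsilon^{-2}\log\kappa$.

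(iii) Apply Proposition 8.2 with $2\varepsilon$ in place of $\varepsilon$, $r=1$ and $m=\lceil n/2-2\sqrt n\rceil$. The conclusion covers all sample sizes within $2\sqrt n$ of $n/2$. Replace each observation, independently with probability $1/2$, by a blank symbol whose consequence is $0$. This halves the loss. The number of nonblank observations is within $2\sqrt n$ of $n/2$ with probability at least $15/16$. □

**6. Range of the posterior expected loss and Bayes actions set.** For fixed $\kappa$, the range requires the same order of observations as the regret.

THEOREM 6.1. *In every problem of size $V$, for all $0<\delta\le1/2$ and $N\ge1$,*
$$\sum_{n=1}^N\mathbb P(\operatorname{ran}^n>\varepsilon)\le\delta N+Cn_*\log(\kappa/\delta).$$
*In some problem of size $V$, $\mathbb P(\operatorname{ran}^n>\varepsilon)\ge9/10$ for every $1\le n\le cn_*$.*

PROOF. The lower bound is proved exactly as Theorem 4.1(ii), because Section 2.2 and Proposition 8.2 cover the range.

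For the upper bound, put $u=\varepsilon/8$, $J=\lceil2^{10}/u^2\rceil$, $h=\lceil\log_4(2\kappa/\delta)\rceil$ and $k=hJ$. Let $n>k$, and let $z$ be the average of $\ell(X_i,d_{n-k})$ over $n-k<i\le n$. Since $\operatorname{ran}^n\le2\sup_w\int|l_0(\sigma,d_n)-z|\,\pi_n^w(d\sigma)$, Markov's inequality gives
$$\mathbb P(\operatorname{ran}^n>\varepsilon)\le\frac{4\kappa}\varepsilon\Big[\mathbb E(|D|-u)_++\mathbb E(|l_0(\sigma,d_{n-k})-z|-u)_+\Big],$$
where $D=l_0(\sigma,d_{n-k})-l_0(\sigma,d_n)$. By Hoeffding's inequality the second expectation is at most $u4^{-h}$.

Run the test $\mathcal T(u)$ of Section 8.1 for $D$ on $X_{n+1},\ldots,X_{n+k}$. Choose $d_n$ if it accepts and $d_{n-k}$ otherwise. This rule has risk at least $B_{n+k}$, so (8.1) yields
$$\tfrac23\mathbb E[D\mathbf 1\{D\ge u\}]\le B_{n-k}-B_{n+k}+u4^{-h}.$$
Exchanging the two decisions gives the same bound for $-D$. Therefore
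$$\mathbb P(\operatorname{ran}^n>\varepsilon)\le\frac{12\kappa}{\varepsilon}(B_{n-k}-B_{n+k})+\delta .$$
For any $m\geq 1$, the sum in the theorem is then at most $\delta N+m+k+24\kappa kg_m/\varepsilon$. The two choices of $m$ in the proof of Theorem 4.1(i), together with (4.3), give the result. □

To measure the Bayes actions set we need a distance between decisions. For the rest of this section, $\mathcal D$ is a separable Hilbert space and $l_0(\sigma,d)=\|d-\psi(\sigma)\|^2$, with $\mathbb E\|\psi(\sigma)\|^2<\infty$. We assume that, for each unit vector $u$, some statistic $Y_u$ has mean $\langle u,\psi(\sigma)\rangle$ and variance at most $1$ under every $P_\sigma$. For example, in regression with a known design distribution and responses $|y|\le1$, we may take $\psi$ to be the regression function and $Y_u=y\,u(\xi)$, where $\xi$ is the covariate. The Bayes actions set is
$$\mathcal A^n=\Big\{\int\psi\,d\pi_n^w:\ w\text{ a weight}\Big\}.$$

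THEOREM 6.2. *Under these assumptions, for every $m\ge1$,*
$$\sum_{n\ge m}\mathbb P(\operatorname{diam}\mathcal A^n>\varepsilon)\le C\kappa g_m\varepsilon^{-4}.$$
*There is an example with $\mathbb E\|\psi(\sigma)\|^2\le1$ in which $\mathbb P(\operatorname{diam}\mathcal A^n>\varepsilon)\ge9/10$ for every $1\le n\le c\kappa\varepsilon^{-4}$.*

PROOF. If $\operatorname{diam}\mathcal A^n>\varepsilon$, some point of $\mathcal A^n$ is farther than $\varepsilon/2$ from $d_n=\int\psi\,d\pi_n$. Hence there is a $u$, in a fixed countable dense subset of the unit sphere, such that $\zeta=\langle u,\psi-d_n\rangle$ satisfies $\int\zeta\mathbf 1\{\zeta\ge\varepsilon/4\}\,d\pi_n\ge\varepsilon/(4\kappa)$. For $d=d_n+\varepsilon u/4$ we have $D_d=\varepsilon\zeta/2-\varepsilon^2/16$, which is at least $\varepsilon\zeta/4$ when $\zeta\ge\varepsilon/4$. Apply Proposition 8.1 with $t=\varepsilon^2/16$, $\eta=t/\kappa$ and $v=\varepsilon^2/4$.

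For the example, let $P_\sigma=N(\sigma,I)$ and $\psi(\sigma)=\sigma$. Put $\mu=10\varepsilon$ and $Q=\lfloor\kappa/(21\mu^2)\rfloor-1$, so that $Q\ge16$ for small $\varepsilon_0$. The coordinates of $\sigma$ are independent with values in $\{0,\mu\}$. For each $j=0,\ldots,Q$, there are $\lceil20e^j\rceil$ coordinates with prior odds $e^{-j}/\kappa$ in favor of $\mu$. Then $\mathbb E\|\sigma\|^2\le1$.

Let $1\le n\le Q/\mu^2$. If a coordinate equals $\mu$, its log likelihood ratio $\Lambda$ has the law $P_1=N(n\mu^2/2,n\mu^2)$, and $P_1(-1,Q]\ge1/4$. A coordinate of level $j$ equals $0$ and has $\Lambda\in(j-1,j]$ with probability at least $\frac12e^{-j}P_1(j-1,j]$. These probabilities sum to at least $5/2$. So, with probability at least $1-e^{-5/2}>9/10$, some coordinate has posterior odds $y/\kappa$ with $1/e<y\le1$. Multiplying these odds by $\kappa$ moves its posterior mean by at least $\mu y/((1+y)(2+y))>\varepsilon$. □

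**7. Discussion.** It is instructive to compare (1.1) with the cost of robustness against one fixed weight $w$. By the chain rule, the expected Kullback–Leibler divergences between the two predictive distributions sum over $n$ to at most $\log\kappa$. By Pinsker's inequality, the expected number of $n$ with regret above $\varepsilon$ is then at most $2\varepsilon^{-2}\log\kappa$. Passing from one alternative prior to the whole class thus costs exponentially more in $\kappa$, and one more power of $1/\varepsilon$.

Our guarantees are Bayesian. By Markov's inequality, the expected count under $P_\sigma$ is at most $Cn_*/\delta$ for all $\sigma$ outside a set of prior probability $\delta$. Unlike the parametric results of Abraham and Cadre (2004), the bound does not extend to misspecified models. If the data of Section 2.2 are in fact $N(0,1)$, then $\Lambda_n$ is a recurrent random walk, and $R_n>\varepsilon$ infinitely often. This is the phenomenon described by Berk (1966).

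The least favorable problems are artificial, and regular problems are robust sooner. We have not optimized the constants. We do not know whether the logarithmic gaps in Corollary 4.1, Theorem 5.1(ii) and Theorem 6.1 can be closed.

**8. Auxiliary results.**

8.1. *A sequential test.* Let $\sigma$ have law $\lambda$, let $D\in L_1(\lambda)$, and let $Y$ be a statistic with mean $D(\sigma)$ and variance at most $v>0$ under $P_\sigma$. Fix $s>0$ and integers $h\ge1$ and $J\ge2^{10}v/s^2$.

The test $\mathcal T(s)$ reads observations in blocks of length $J$. A block is *positive* if its average of $Y$ exceeds $s/2$. The test stops and rejects at the first $k\le h$ for which at most half of the first $k$ blocks are positive. If there is no such $k$, it accepts after $h$ blocks. Let $\varphi$ be the indicator of acceptance and $\tau\in[J,hJ]$ the number of observations used.

LEMMA 8.1. *We have*
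$$(8.1)\qquad\mathbb E[\varphi D]\ge\tfrac23\int D\mathbf 1\{D\ge s\}\,d\lambda-s4^{-h},\qquad\mathbb E\tau\le J\big(\tfrac43+h\lambda(D>s/4)\big).$$
*Suppose further that $\int D\mathbf 1\{D\ge t\}\,d\lambda\ge\eta$, where $0<\eta\le t$, and take*
$$(8.2)\qquad J=\lceil2^{14}v/t^2\rceil,\qquad h=\lceil\log_4(3t/\eta)\rceil.$$
*Then $\mathcal T(t)$ or $\mathcal T(t/4)$ satisfies $\mathbb E[\varphi D]\ge\eta\,\mathbb E\tau/(30J)$.*

PROOF. Among $k$ independent events of probability at most $p$, at least half occur with probability at most $(4p)^{k/2}$. We condition on $\sigma$ and use Chebyshev's inequality.

If $D\ge s$, a block fails to be positive with probability at most $1/64$. The test then rejects with probability at most $\sum_{k\ge1}4^{-k}=1/3$.

If $D\le s/4$, a block is positive with probability $p\le1/64$. Hence $\tau>kJ$ has probability at most $4^{-k}$, and $\tau$ has mean at most $4J/3$.

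If $D<0$, then in addition $(4p)^{1/2}\le s/(16|D|)$. The test accepts with probability at most $(4p)^{h/2}\le s4^{-h}/|D|$. These three cases give (8.1).

Now assume (8.2). If $h\lambda(D>t/4)\le1$, then $\mathcal T(t)$ has $\mathbb E[\varphi D]\ge\eta/3$ and $\mathbb E\tau\le7J/3$. Otherwise $\mathcal T(t/4)$ has
$$\mathbb E[\varphi D]\ge\frac t4\Big(\frac2{3h}-4^{-h}\Big)\ge\frac t{10h},\qquad\tau\le hJ,$$
and we conclude from $h^2\le4^{h-1}\le3t/\eta$. □

8.2. *Counting the exceptional sample sizes.* Here $l_0$ may be any nonnegative loss with finite Bayes risk.

PROPOSITION 8.1. *Let $0<\eta\le t$ and $v>0$, and define $J$ and $h$ by* (8.2). *For each $n$, let $A_n\in\mathcal F_n$, let $d_n'$ be an $\mathcal F_n$-measurable decision, and put $D_n=l_0(\cdot,d_n)-l_0(\cdot,d_n')$. Assume that, on $A_n$,*
$$\int D_n\mathbf 1\{D_n\ge t\}\,d\pi_n\ge\eta,$$
*and that a statistic chosen measurably at time $n$ has mean $D_n(\sigma)$ and variance at most $v$ under each $P_\sigma$. Then*
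$$\sum_{n\ge m}\mathbb P(A_n)\le\frac{30Jg_m}\eta,\qquad\mathbb P(A_n)\le\frac{30}\eta(B_n-B_{n+hJ}).$$

PROOF. The process $I_n=\int l_0(\sigma,d_n)\pi_n(d\sigma)$ is a supermartingale. Its drifts $\beta_n=I_n-\mathbb E[I_{n+1}\mid\mathcal F_n]$ are nonnegative, and $\sum_{n\ge m}\mathbb E\beta_n=g_m$.

Let $n_1$ be the first $n\ge m$ at which $A_n$ occurs. Starting at that time, run the test supplied by Lemma 8.1 for $\lambda=\pi_{n_1}$, and let $\tau_1$ be its duration. Let $n_2$ be the first $n\ge n_1+\tau_1$ at which $A_n$ occurs, and continue in the same way. The intervals $[n_j,n_j+\tau_j)$ are disjoint, and they contain every $n\ge m$ at which $A_n$ occurs.

At time $n_j+\tau_j$ we could choose $d'_{n_j}$ if the test accepts and $d_{n_j}$ if it rejects. The Bayes action does at least as well. Since $\tau_j$ is bounded, optional sampling gives, on $\{n_j<\infty\}$,
$$\mathbb E\Big[\sum_{n_j\le n<n_j+\tau_j}\beta_n\,\Big|\,\mathcal F_{n_j}\Big]=\mathbb E[I_{n_j}-I_{n_j+\tau_j}\mid\mathcal F_{n_j}]\ge\frac{\eta}{30J}\,\mathbb E[\tau_j\mid\mathcal F_{n_j}].$$
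Taking expectations and summing over $j$ proves the first inequality. For the second, run a single test from time $n$ on the event $A_n$, and use $J\le\tau\le hJ$. □

8.3. *Least favorable problems.* We first construct a family of candidates that, at a chosen time, contains a plausible false discovery. Put $\delta=1/60$.

LEMMA 8.2. *There is an absolute constant $L\ge4$ with the following property. For every $u\ge L$, there is an integer $K\le e^{2u}$ such that, whenever $s>0$, $u\le s^2\le u+1$ and $z_1,\ldots,z_K$ are independent $N(0,1)$, the variables $\Lambda_i=\exp(sz_i-s^2/2)$ satisfy, with $\beta=e^{-u}$ and probability at least $1-\delta$,*
$$\Pi:=\prod_{i\le K}(1-\beta+\beta\Lambda_i)\ge\tfrac12\qquad\text{and}\qquad\max_i\beta\Lambda_i\ge e^{-L}.$$

PROOF. Put $a=\delta/400$ and $K=\lceil a\sqrt{2\pi u}\,e^{9u/8}\rceil$. For $L$ large, rounding up at most doubles this number. Then $K\beta^2\le a$, and in particular $K\le e^{2u}$.

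The density of $x_i=\log(\beta\Lambda_i)$, multiplied by $K$, is
$$f(x)=A\exp\Big(-\alpha x-\frac{x^2}{2s^2}\Big),\qquad\alpha=\frac12+\frac u{s^2}\in[1.3,1.5],\qquad A=\frac{Ke^{-\alpha^2s^2/2}}{s\sqrt{2\pi}} .$$
Since $\alpha^2s^2/2-9u/8=(s^2-u)(1/8-u/(2s^2))\in[-3/8,0]$, we have $a/2\le A\le3a$.

Let $y=\beta(\Lambda_1-1)$, which has mean zero. By independence,
$$\mathbb E(\sqrt\Pi-1)^2\le K\,\mathbb E(\sqrt{1+y}-1)^2\le K\,\mathbb E\min(y^2,|y|).$$
Separating the cases $\Lambda_1\le1$ and $\Lambda_1>1$, we bound the right side by
$$K\beta^2+\int\min(e^{2x},e^x)f(x)\,dx\le a+3a\Big(\frac1{2-\alpha}+\frac1{\alpha-1}\Big)\le17a .$$
Hence $\mathbb P(\Pi<1/2)\le17a/(1-2^{-1/2})^2\le\delta/2$.

On $[-L,1-L]$ we have $f\ge(a/2)e^{L/2-1}$. The probability that no $x_i$ falls in this interval is at most $\exp(-(a/2)e^{L/2-1})$, which is below $\delta/2$ for $L$ large. □

PROPOSITION 8.2. *There are absolute constants $c_1>0$ and $C_1\ge1$ such that, for $\kappa\ge2$, $C_1\varepsilon\le r\le1$ and every integer $m\ge1$, some problem of size $C_1(mr^2+\kappa r^3/\varepsilon^3)$ satisfies*
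$$\mathbb P(R_n>\varepsilon)\ge9/10\qquad\text{for all } m\le n\le m+c_1\kappa r/\varepsilon^3 .$$
*The same holds, for another problem, with $\operatorname{ran}^n$ in place of $R_n$.*

PROOF. The sample sizes are divided into epochs, and each epoch into periods. At the start of an epoch a key is revealed, which gives access to decisions better than all earlier ones. In each period, a new family from Lemma 8.2 makes the choice among these decisions sensitive to the prior.

STEP 1 (The schedule). Put $\gamma=\delta e^{-L}/64$ and $\mu=50\varepsilon/\gamma^2$. Taking $C_1\ge200/\gamma^2$ ensures that $r\ge4\mu$, and hence $\tilde r\ge2\tilde\mu$. Let
$$H=\lfloor\tilde r/(2\tilde\mu)\rfloor,\qquad S=\lceil\kappa\rceil,\qquad T=\lfloor\mu^{-2}\rfloor,\qquad N=HST .$$
Then $\kappa r/(16\mu^3)\le N\le2\kappa r/\mu^3$. Divide $\{m,\ldots,m+N-1\}$ into $H$ consecutive epochs, each made of $S$ periods of length $T$. Let $t_e$ be the first element of epoch $e$, and $t_j'$ that of period $j$.

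STEP 2 (The prior). Let $M=\lceil16H^2\delta^{-2}\exp((m+N)r^2)\rceil$, and let $q>M+(m+N)^2/\delta$ be prime. The following objects are independent from one epoch or period to another, and together they form $\sigma$.

- Epoch $e$ has a key $k_e$, uniform on $\{1,\ldots,M\}$. It also has a polynomial $f_e$ over $\mathbb F_q$, uniform among those of degree less than $t_e$ with $f_e(0)=k_e$.
- Period $j$ has $K_j$ candidates, where $K_j$ and $\beta_j$ are given by Lemma 8.2 for $u_j=L+\mu^2t_j'$. The period is *active* with probability $\delta/S$. If it is active, its candidates $i$ have independent Bernoulli$(\beta_j)$ marks $\theta_i$. Otherwise all their marks are $0$. Given the marks, the candidates have independent preliminary scores $W_i\sim N(\sqrt L\,\theta_i,1)$.

STEP 3 (Observations and decisions). An observation contains all the scores $W_i$, a uniform point $\xi\in\mathbb F_q\setminus\{0\}$ with all the values $f_e(\xi)$, and the independent variables
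$$U_{e,k}\sim N(r\mathbf 1\{k=k_e\},1),\qquad Z_i\sim N(\mu\theta_i,1),$$
for all $e$, $k\le M$ and $i$.

A decision is $d=(e,k,i,b)$, where $k\le M$, $i$ is a candidate from a period of epoch $e$, and $b$ lies in the grid of $[0,1]$ with step $1/\lceil2/\gamma\rceil$. With $a_e=\frac12+e/(2H)$, the reward is
$$\Gamma=a_e\operatorname{sign}U_{e,k}+b\operatorname{sign}Z_i-\tilde\mu b^2/2,$$
and the consequence is $\ell=\frac12-\Gamma/6\in[0,1]$. The mean reward given $\sigma$ is
$$(8.3)\qquad a_e\tilde r\,\mathbf 1\{k=k_e\}+\tilde\mu(b\theta_i-b^2/2).$$

We have $|\mathcal D|\le CHMS\max_jK_j$. Moreover, $\log K_j\le2L+2\mu^2(m+N)$ and $1\le HS\le2N\mu^2\le Nr^2$. Therefore $\log|\mathcal D|\le C(m+N)r^2$, which is the announced size for $C_1$ large.

STEP 4 (A likely event). Fix $n$ in period $j$ of epoch $e$. The posterior factorizes over the keys and the periods. We exclude four events.

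(a) Two of the $n$ points $\xi$ coincide. This has probability at most $\delta$. Otherwise, since $n\ge t_e$, interpolation reveals $k_e$.

(b) For some $e'>e$, a value of $k_{e'}$ has posterior probability above $1/4$. Since $n<t_{e'}$, the observed values of $f_{e'}$ are independent of $k_{e'}$, so only the variables $U_{e',k}$ are informative. Compare their law given $k_{e'}=k$ with the law under which they are all centered. The likelihood ratio has second moment $e^{nr^2}$. By the Cauchy–Schwarz inequality, any guess of $k_{e'}$ is correct with probability at most $(e^{nr^2}/M)^{1/2}\le\delta/(4H)$. This bounds $\mathbb E\max_k\pi_n(k_{e'}=k)$. By Markov's inequality and a union bound, (b) has probability at most $\delta$.

(c) The posterior probability that some period of epoch $e$ is active exceeds $1/2$. The prior probability is at most $\delta$, so (c) has probability at most $2\delta$.

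(d) Period $j$ is active, or the conclusion of Lemma 8.2 fails for the likelihood ratios $\Lambda_i$ of $\theta_i=1$ against $\theta_i=0$ in that period. When the period is inactive, these ratios have the law considered in the lemma, with $s^2=L+n\mu^2\in[u_j,u_j+1]$. So (d) has probability at most $2\delta$.

With probability at least $1-6\delta=9/10$, none of these events occurs. We work on this event from now on.

Since $\Pi\ge1/2$, period $j$ is active with posterior probability at least $\delta/(2S)$. Given that it is active, some candidate has mark $1$ with posterior probability $\beta_j\Lambda_i/(1-\beta_j+\beta_j\Lambda_i)\ge e^{-L}/2$. Let $p$ be the largest value of $\pi_n(\theta_i=1)$ among the candidates of epoch $e$. Using (c) for the upper bound, we obtain
$$(8.4)\qquad8\gamma/\kappa\le p\le1/2 .$$

STEP 5 (The Bayes action). The second term of (8.3) lies in $[-\tilde\mu/2,\tilde\mu/2]$. Also $(a_e-a_{e-1})\tilde r\ge\tilde\mu$ and $a_e\tilde r\ge\tilde r/2+\tilde\mu$. Consequently, every decision that uses an earlier epoch, a wrong key or a later epoch has posterior mean reward at most $a_e\tilde r-\tilde\mu/2$. For later epochs this follows from the exclusion of (b).

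A decision $(e,k_e,i,1)$ with $i$ attaining $p$ does strictly better. Every Bayes action therefore has the form $(e,k_e,i,b)$. We may assume that $i$ attains $p$: this is forced if $b>0$, and $i$ is irrelevant if $b=0$. Then $b$ is a grid point nearest to $p$, and $|b-p|\le\gamma/4$.

STEP 6 (The weight). Take $w=1+(\kappa-1)\theta_i$, and put $p'=\pi_n^w(\theta_i=1)$ and $y=(\kappa-1)p$. By (8.4), $y\ge4\gamma$ and
$$p'-p=(1-p)\frac y{1+y}\ge\gamma .$$
Let $b'$ be a grid point nearest to $p'$. Under $\pi_n^w$, replacing $b$ by $b'$ lowers the expected loss by
$$\frac{\tilde\mu}{12}\big[(p'-b)^2-(p'-b')^2\big]\ge\frac{\tilde\mu\gamma^2}{24}\ge\frac{\mu\gamma^2}{48}>\varepsilon .$$
Thus $R_n>\varepsilon$.

For the range, allow only $b=1$. Steps 4 and 5 show in the same way that the Bayes action is $(e,k_e,i,1)$ with $i$ attaining $p$. The same weight changes its posterior expected loss by $\tilde\mu(p'-p)/6\ge\mu\gamma/12>\varepsilon$. □
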